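\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\newcommand{\step}[1]{\smallskip\noindent\textsl{#1}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Switching in Prescribed-Time Nash Equilibrium Seeking: Tight Effort Bounds for Large Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the control effort needed to reach, by a prescribed time $T$, the common Nash equilibrium of unknown strongly monotone and Lipschitz games that switch under a standard or ``blow-up'' average dwell-time condition. The players are chains of $r$ integrators that sense the active game, without noise, only at their current position. Effort means peak speed if $r=1$, and root-mean-square input if $r\ge2$. For deterministic controllers, an unrestricted finite number of modes, and dimension above a polynomial in the condition number $\kappa$, we find the minimax effort up to a factor that depends only on $r$ and on the blow-up order. Switching enters through $N=N_0+T/\tau_d$, where $N_0$ is the chatter bound and $\tau_d$ is the dwell-time. The effort changes regime at $N\approx\kappa$ and saturates at $N\approx\kappa^2$, where plain pseudo-gradient steps become order-optimal. For potential games, it saturates at $N\approx\kappa$. The upper bound is attained by a centralized controller with resets that does not observe the mode. The lower bound holds even for periodic switching that is announced in advance. In the same setting, we also find the order of the shortest feasible deadline and of the shortest path for single-integrator players.
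\end{abstract}

\begin{IEEEkeywords}
Prescribed-time control, switching systems, Nash equilibrium seeking, lower bounds.
\end{IEEEkeywords}

\section{INTRODUCTION}
\IEEEPARstart{P}{rescribed-time} (PT) controllers complete a task by a deadline chosen by the user, typically through gains that diverge at the deadline \cite{song}. Deadlines can also be imposed on algorithms that seek a Nash equilibrium (NE) \cite{pkb,mudrik}. Ochoa, Espitia and Poveda \cite{oep} extended PT stability to switching systems with resets. Their analysis dilates hybrid time domains, and it leads to a ``blow-up'' average dwell-time condition under which switches may accumulate at the deadline. One of their applications concerns strongly monotone games that switch in time but share an NE. They give a dwell-time that suffices for a momentum-based algorithm with resets to reach this NE in prescribed time, and they observe numerically that it outperforms the pseudo-gradient flow.

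The dilation also shows that convergence time cannot rank such algorithms: a convergent flow can be reparameterized to finish at any desired time (see also \cite{wwj}). For physical players, the relevant quantity is the actuation that the deadline demands. If the target is known and lies at distance $D$, a chain of $r$ integrators needs inputs of order $D/T^r$ to reach it in time $T$ \cite{seidman}. In equilibrium seeking, the players must also move in order to find the target, and each switch makes part of their information obsolete. This raises two questions. How much actuation does switching cost? And at what switching rate do accelerated algorithms stop being useful?

Existing lower bounds address other quantities. The work \cite{abdelaal} bounds the accumulated gain needed for PT regulation, and it lists limits on input energy among its open questions. In \cite{mj}, the time scale is fixed by normalizing the linearized algorithm, which yields bounds on local convergence rates. The paper \cite{gbr} bounds the path length of specific methods, such as the gradient flow. Oracle complexity \cite{ny} covers all algorithms, but it counts queries, whereas a moving player measures at a continuum of points. Within that theory, \cite{guille} shows that gradient descent is optimal when gradients are constrained only relative to the minimizer, a situation that resembles arbitrarily fast switching. None of these works relates control effort to a switching rate.

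In this paper, we answer both questions up to constant factors. Let $\kappa$ be the condition number of the games, and let $N=N_0+T/\tau_d$, where $N_0$ is the chatter bound and $\tau_d$ is the dwell-time. We measure effort by the peak speed if $r=1$, and by the root-mean-square input if $r\ge2$. We show that the best worst-case effort has order $DT^{-r}\sqrt{\Gamma}$, with $\Gamma$ as in Table \ref{tab}. Measurements are exact and local. The lower bound concerns deterministic controllers, it needs a number of players polynomial in $\kappa$, and it allows a different game after each switch.

\begin{table}[h]
\centering
\caption{Order of the factor $\Gamma$.}\label{tab}
\begin{tabular}{llccc}
\toprule
Games & Players & $N\le\kappa$ & $\kappa\le N\le\kappa^2$ & $N\ge\kappa^2$\\
\midrule
Strongly monotone & $r=1$ & $N\ln(2+\kappa/N)$ & $N$ & $\kappa^2$\\
 & $r\ge2$ & $N^2\kappa^{2r-3}$ & $N^{2r-1}$ & $\kappa^{4r-2}$\\
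Strongly convex potential & $r=1$ & $N\ln(2+\kappa/N)$ & $\kappa$ & $\kappa$\\
 & $r\ge2$ & $N^{r+1/2}\kappa^{r-3/2}$ & $\kappa^{2r-1}$ & $\kappa^{2r-1}$\\
\bottomrule
\end{tabular}
\end{table}

Within this setting, our contributions are as follows.

\smallskip
(a) First, we construct a sampled-data controller that attains these orders without observing the mode (Theorem \ref{thm:upper}). It passes through the iterates of an accelerated method without stopping at them. It also confines each run to a small ball, which limits the energy that a switch can waste.

\smallskip
(b) Second, we prove that no deterministic causal controller does better, whatever its gains, memory, or resets (Theorem \ref{thm:lower}). The bound holds for equally spaced switching times that are known in advance. The main difficulty is that a controller may concentrate its energy between two switches. We therefore construct games that disclose the equilibrium only in proportion to the energy spent, and that can be completed afterwards so as to share one NE.

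\smallskip
(c) Third, we derive consequences for design. Under a speed limit and intermediate switching rates, the shortest deadline grows quadratically with the distance, up to a logarithm. For strongly monotone games with $r\ge2$ and $N_0=1$, extending the deadline from $\kappa\tau_d$ to $\kappa^2\tau_d$ saves at most a constant factor in energy. For $r=1$, the order of the shortest path depends on the chatter bound but not on the dwell-time.

\smallskip
Section \ref{sec:prelim} formulates the problem. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds. Section \ref{sec:app} contains the applications, and Section \ref{sec:concl} concludes.

\section{PRELIMINARIES}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm and $s_+:=\max\{s,0\}$. The letters $c,C$ denote positive constants that may change from line to line and depend only on the orders $r$ and $k$ introduced below. We write $A\asymp B$ if $cB\le A\le CB$. A map $G$ is $m$-strongly monotone if $\ip{G(x)-G(y)}{x-y}\ge m|x-y|^2$ for all $x,y$, and monotone if this holds with $m=0$.

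\subsection{Switching Games}
Consider $n$ players with scalar actions $x=(x^1,\dots,x^n)$ and costs $\phi^i$. The game is described by its pseudo-gradient $G:=(\partial\phi^i/\partial x^i)_{i=1}^n$. Every continuous map $G:\R^n\to\R^n$ arises in this way: take $\phi^i$ to be a primitive of $G^i$ in the variable $x^i$.

For $0<m\le L$, let $\mathcal M_1(m,L)$ be the set of $m$-strongly monotone and $L$-Lipschitz maps on $\R^n$. Let $\mathcal M_2(m,L)$ consist of those that are gradients, which correspond to potential games. Each such map has exactly one zero, the NE of the game. The index $\nu\in\{1,2\}$ identifies the class, and $\kappa:=L/m$.

A switching signal $\sigma$ is a right-continuous, piecewise constant function on $[0,T)$. Let $\#(t_1,t_2)$ be its number of switches in $(t_1,t_2]$. Given $\tau_d>0$, $N_0\ge1$ and $k\ge0$, we require
\begin{equation}\label{eq:adt}
\#(t_1,t_2)\le N_0+\frac1{\tau_d}\int_{t_1}^{t_2}\Big(\frac{T}{T-t}\Big)^k dt,\qquad 0\le t_1\le t_2<T.
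\end{equation}
For $k=0$, this is the average dwell-time condition of \cite{hm}. For $k\ge1$, it is the blow-up condition of order $k$ in \cite{oep}, with unit initial gain.

\begin{definition}
An \emph{instance} consists of a finite family $\{G_q\}_{q\in\mathcal Q}\subset\mathcal M_\nu(m,L)$ with a common zero $x^*$ such that $|x^*|\le D$, and a signal $\sigma:[0,T)\to\mathcal Q\subset\mathbb N$ that satisfies \eqref{eq:adt}.
\end{definition}

\subsection{Players, Controllers, and Effort}
The players obey
\begin{equation}\label{eq:plant}
x^{(r)}=u,\qquad x(0)=\dot x(0)=\dots=x^{(r-1)}(0)=0,
\end{equation}
where $r\ge1$ is an integer. They are \emph{at rest} when the derivatives of orders $1,\dots,r-1$ vanish. The controller knows the parameters $n,r,\nu,m,L,D,T,\tau_d,N_0,k$, but not the instance.

An \emph{environment} is a pair $(\sigma,\mathcal G)$, where $\sigma$ is a switching signal and $t\mapsto\mathcal G_t$ is a piecewise constant family of Lipschitz maps on $\R^n$. An instance defines the environment with $\mathcal G_t=G_{\sigma(t)}$.

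\begin{definition}\label{def:controller}
A \emph{controller} assigns an input $u\in L^2_{\rm loc}([0,T);\R^n)$ to each environment, subject to the following condition. Let $x$ be the trajectory in $(\sigma,\mathcal G)$, and let $t_1\le T$. Suppose that, for every $t<t_1$, we have $\sigma'(t)=\sigma(t)$ and $\mathcal G'_t=\mathcal G_t$ on a neighborhood of $x(t)$. Then $(\sigma',\mathcal G')$ receives the same input as $(\sigma,\mathcal G)$ on $[0,t_1)$. The controller is \emph{PT-convergent} if $\lim_{t\to T}x(t)=x^*$ for every instance.
\end{definition}

\begin{remark}
A controller may use the mode, the value of the pseudo-gradient at the current position, and all of its derivatives there. It may have unlimited memory, unbounded gains, dithers, and resets. The NE-seeking dynamics of \cite{oep} are an example with $r=1$. What is excluded is evaluating the game at a remote point. A law designed only for instances is understood to switch off, in other environments, before it exceeds its guaranteed bounds.
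\end{remark}

We call $\int|u|^2dt$ the \emph{energy}, and we define the \emph{effort} by
\begin{equation*}
J(u):=\operatorname*{ess\,sup}_{t<T}|u(t)|\quad\text{if } r=1,\qquad
J(u):=\Big(\frac1T\int_0^T|u|^2dt\Big)^{1/2}\quad\text{if } r\ge2.
\end{equation*}
For $s\ge1$, let $\Phi_1(s):=\ln(1+s)$, and $\Phi_r(s):=s^{2r-3}$ if $r\ge2$. Our bounds are stated in terms of
\begin{equation}\label{eq:Gamma}
N:=N_0+\frac{T}{\tau_d},\qquad
\Gamma(N):=\min\{N,\kappa^{2/\nu}\}^{2r-1}\,\Phi_r\Big(\big(1+\kappa/N\big)^{1/\nu}\Big).
\end{equation}
Note that $\Gamma(N)\asymp\Gamma(N')$ whenever $N\asymp N'$. Rescaling $x$, $t$ and $G$ preserves $\kappa$, $N$ and $J T^r/D$. In the proofs of Theorems \ref{thm:upper} and \ref{thm:lower}, we therefore assume
\begin{equation}\label{eq:norm}
m=D=T=1,\qquad L=\kappa.
\end{equation}

\section{AN ORDER-OPTIMAL CONTROLLER WITH RESETS}\label{sec:upper}
\subsection{Equilibrium Seeking Between Switches}
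Stopping at every iterate of an algorithm wastes energy when the players have inertia. The cost of passing through the iterates depends instead on their second differences. Given points $x_0,\dots,x_K$, let $\Delta_i:=x_i-x_{i-1}$ for $1\le i\le K$, let $\Delta_0=\Delta_{K+1}:=0$, and define
\begin{equation*}
\mathcal R(x_0,\dots,x_K):=\sum_{i=1}^{K+1}\Big(i|\Delta_i|^2+i^2|\Delta_i-\Delta_{i-1}|^2\Big).
\end{equation*}

\begin{lemma}\label{lem:iter}
Let $F\in\mathcal M_\nu(m',L')$ have the zero $z^*$, and let $\kappa':=L'/m'$. There is an iteration that computes $x_i$ from $x_0$, $L'$ and $F(x_0),\dots,F(x_{i-1})$, such that for every $K\ge1$,
\begin{equation*}
\mathcal R(x_0,\dots,x_K)\le C|x_0-z^*|^2,\qquad |x_K-z^*|\le \frac{C(\kappa')^{1/\nu}}{K}|x_0-z^*|.
\end{equation*}
\end{lemma}

For $\nu=1$, we use Halpern's anchoring \cite{halpern} with one evaluation per step, as in \cite{tdl,bcn}. For $\nu=2$, we use Nesterov's method \cite{nesterov} with the damping of \cite{cd}. Weighted summability estimates of this kind appear in \cite{bcn,cd}. The Appendix proves the form that we need.

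\begin{lemma}\label{lem:interp}
For every $\ell>0$, system \eqref{eq:plant} can be steered in time $\ell$ from rest at $x_0$, through $x_1,\dots,x_K$, to rest at $x_K$, with energy at most $C\Phi_r(K)\ell^{1-2r}\mathcal R(x_0,\dots,x_K)$. The segment from $x_{i-1}$ to $x_i$ depends only on $\ell$, $K$ and $x_0,\dots,x_i$.
\end{lemma}

\pf Set $x_{K+1}:=x_K$. Let $\gamma:=1$ if $r=1$, and $\gamma:=2/(2r-1)$ otherwise. Segment $i$ lasts $h_i:=\ell i^{-\gamma}/S$, where $S:=\sum_{i\le K+1}i^{-\gamma}$. In both cases, $S^{2r-1}\le C\Phi_r(K)$. If $r=1$, linear interpolation has energy $(S/\ell)\sum_i i|\Delta_i|^2$, as required.

For $r\ge2$, fix a polynomial $\psi$ with $\psi(0)=\psi'(0)=0$ and $\psi(1)=\psi'(1)=1$, whose derivatives of orders $2,\dots,r-1$ vanish at $0$ and $1$. Let $v_i:=\Delta_i/h_i$ and $v_0:=0$. When a fraction $\theta$ of segment $i$ has elapsed, set
\[
x=x_{i-1}+h_i\big(\theta v_{i-1}+\psi(\theta)(v_i-v_{i-1})\big).
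\]
This curve is of class $C^{r-1}$, and it starts and ends at rest. The energy of segment $i$ is $Ch_i^{1-2r}|h_i(v_i-v_{i-1})|^2$. Since $0\le1-h_i/h_{i-1}\le1/i$ for $i\ge2$,
\[
|h_i(v_i-v_{i-1})|\le|\Delta_i-\Delta_{i-1}|+|\Delta_{i-1}|/i .
\]
The claim follows by summation, because $h_i^{1-2r}=(S/\ell)^{2r-1}i^2$. \epf

\begin{prop}\label{prop:single}
Let $F$ be as in Lemma \ref{lem:iter}, and let the players be at rest at $a$. For every $\ell>0$, a law that uses only $m',L',\ell$ and samples of $F$ at the current position brings them to rest at $z^*$ in time $\ell$, with energy at most
\[
C_1\Phi_r\big((\kappa')^{1/\nu}\big)\,\ell^{1-2r}|a-z^*|^2,
\]
where $C_1$ depends only on $r$. The trajectory consists of polynomial segments, each of which is known when it starts. If $r=1$, it is a polygon whose vertices are the sampling points, and these do not depend on the timing.
\end{prop}

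\pf Choose $K\asymp(\kappa')^{1/\nu}$ so that $K$ iterations reduce the distance to $z^*$ by the factor $2^{-r}$. For $j=1,2,\dots$, reset the iteration at the current position, and execute $K$ iterations in time $2^{-j}\ell$ by Lemma \ref{lem:interp}. Run $j$ has energy at most $C\Phi_r(K)\ell^{1-2r}2^{j(2r-1)}2^{-2rj}|a-z^*|^2$, which is summable. Since $u\in L^2$, the state of \eqref{eq:plant} is continuous up to time $\ell$. It is therefore at rest at $z^*$ at that time. \epf

\subsection{Equilibrium Seeking Under Unobserved Switching}
A switch can invalidate a run of Proposition \ref{prop:single}. We limit the loss by applying the proposition to a sequence of proximal problems \cite{rock}, each confined to a small ball as in \cite{ball}. The outcome of a run is checked by a test that is valid for every mode.

\begin{thm}\label{thm:upper}
In every dimension $n$, there is a PT-convergent controller such that, for every instance,
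\[
J(u)\le C\,\frac{D}{T^r}\sqrt{\Gamma(N)}.
\]
The controller uses only samples of $G_{\sigma(t)}(x(t))$, and it does not observe $\sigma$.
\end{thm}

\pf Assume \eqref{eq:norm}. By \eqref{eq:adt}, the interval $[0,1/2]$ contains at most $N_1:=\lceil2^kN\rceil$ switches. We divide it into \emph{epochs} $j=1,2,\dots$ of durations $2^{-j-1}$. Epoch $j$ will start at rest within distance $d_j:=4^{-r(j-1)}$ of $x^*$. Steps 1--3 treat $N\le\kappa^{2/\nu}$, and Step 4 treats the remaining case.

\step{Step 1: Blocks with an energy cap.} Divide epoch $j$ into $(16^r+1)N_1$ half-open \emph{blocks} of equal duration $2\ell$, and let $\rho:=d_j/\sqrt{N_1}$. A block is \emph{clean} if $\sigma$ is constant on it. At the start of a block, the players are at rest at a point $a$ and measure a vector $g$. Define
\[
\lambda:=N_1+\big(|g|/\rho-\kappa\big)_+,\qquad
\Lambda(x):=\lambda+\kappa\big(1-\rho/|x-a|\big)_+,\qquad
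F_q(x):=G_q(x)+\Lambda(x)(x-a),
\]
with $\Lambda(a):=\lambda$. The added term is known to the controller. It is the gradient of $\frac\lambda2|x-a|^2+\frac\kappa2(|x-a|-\rho)_+^2$. Hence $F_q\in\mathcal M_\nu(\lambda,\lambda+2\kappa)$, with condition number at most $1+2\kappa/N_1$.

During the first half of the block, apply Proposition \ref{prop:single} to the measured values of $F_{\sigma(t)}$. If the next segment would raise the energy of the block above
\[
B:=4C_1\Phi_r\big((1+2\kappa/N_1)^{1/\nu}\big)\ell^{1-2r}\rho^2,
\]
set $u=0$ until the midpoint. At the midpoint, \emph{accept} the position $z$ if the players are at rest and the measured value $F_{\sigma(t)}(z)$ is zero. In that case, remain at $z$. Otherwise, return to rest at $a$ during the second half, with minimum energy.

The return costs at most $CB$. Indeed, after scaling $\ell$ to one, the deviation of the state from rest at $a$ is a bounded linear function of the input in $L^2$, and \eqref{eq:plant} is controllable. Thus every block has energy at most $CB$.

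If $r=1$, we instead follow the polygon at the constant speed $\sqrt{B/\ell}$, until it ends or the midpoint is reached. We then apply the same test, and return along a straight line if it fails. The speed never exceeds $\sqrt{B/\ell}$. By the Cauchy--Schwarz inequality, any polygon whose original energy is at most $B$ is completed by the midpoint.

\step{Step 2: Progress in a block.} An accepted point satisfies $G_q(z)=\Lambda(z)(a-z)$ for some $q$. Since $G_q(x^*)=0$, strong monotonicity gives $\Lambda(z)\ip{a-z}{z-x^*}\ge|z-x^*|^2$. Therefore,
\begin{equation}\label{eq:fejer}
|a-x^*|^2-|z-x^*|^2\ge|z-a|^2+\frac{2}{\Lambda(z)}|z-x^*|^2 .
\end{equation}
In particular, no block ends farther from $x^*$ than it starts.

Consider now a clean block with mode $q$, and let $z$ be the zero of $F_q$. Monotonicity of $G_q$ gives
\[
\lambda|z-a|+\kappa(|z-a|-\rho)_+=\Lambda(z)|z-a|\le|g|\le(\lambda+\kappa)\rho .
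\]
Hence $|z-a|\le2\rho$. The cap $B$ is not exceeded, so $z$ is reached and accepted.

If $|z-a|<\rho/4$, then $\Lambda(z)=\lambda$ and $|g|\le|G_q(z)|+\kappa|z-a|\le(\lambda+\kappa)\rho/4$. The definition of $\lambda$ then gives $\lambda\le N_1+\lambda/4$, so $\lambda\le2N_1$. Whether or not $|z-a|<\rho/4$, we conclude from \eqref{eq:fejer} that a clean block satisfies
\begin{equation}\label{eq:progress}
|a-x^*|^2-|z-x^*|^2\ge\frac1{N_1}\min\Big\{\frac{d_j^2}{16},\,|z-x^*|^2\Big\}.
\end{equation}

\step{Step 3: Summation over the epochs.} Each epoch has at least $16^rN_1$ clean blocks. If it ended at a distance larger than $d_{j+1}=4^{-r}d_j$, then by \eqref{eq:progress} each clean block would lower the squared distance by at least $16^{-r}d_j^2/N_1$. The total decrease would be at least $d_j^2$, a contradiction. Hence the epoch ends within distance $d_{j+1}$.

Since $\ell\asymp2^{-j}/N_1$ and $N_1\asymp N$, epoch $j$ has energy at most
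\begin{equation}\label{eq:epoch}
CN_1B\le C\,\Gamma(N)\,2^{j(2r-1)}d_j^2 .
\end{equation}
These bounds sum to at most $C\Gamma(N)$. If $r=1$, the speed is at most $C\sqrt{\Gamma(N)}\,2^jd_j\le C\sqrt{\Gamma(N)}$. By continuity of the state, the players are at rest at $x^*$ at time $1/2$, and we set $u=0$ afterwards.

\step{Step 4: Fast switching.} Suppose that $N>\kappa^{2/\nu}$, and let $\alpha:=\kappa^{-2/\nu}$. For every mode, the vector $g=G_q(a)$ satisfies
\[
\ip{g}{a-x^*}\ge\max\{|a-x^*|^2,\ \alpha|g|^2\}.
\]
The second bound follows from the Lipschitz condition if $\nu=1$. If $\nu=2$, it is the cocoercivity of the gradient of a smooth convex function \cite[Thm. 2.1.5]{nesterov}. Thus the step $a^+:=a-\alpha g$ lowers $|a-x^*|^2$ by at least $\max\{\alpha|a-x^*|^2,|a^+-a|^2\}$.

It follows that $\lceil3r/\alpha\rceil$ steps reduce the distance from $d_j$ to $d_{j+1}$, and that their squared lengths sum to at most $d_j^2$. We execute them as rest-to-rest transfers of equal duration. Since $\Gamma(N)\asymp\alpha^{1-2r}$, the energy obeys the right-hand bound in \eqref{eq:epoch}. If $r=1$, their total length is at most $Cd_j/\sqrt\alpha$, and we traverse them at the constant speed $C2^jd_j/\sqrt\alpha$. We conclude as in Step 3. \epf

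\section{LOWER BOUNDS UNDER PERIODIC SWITCHING}\label{sec:lower}
We choose the games while the controller runs, as in the resisting-oracle method \cite{ny}. New directions are hidden behind dead zones, an idea used in robust zero-chains \cite{cdhs} and in lower bounds for local oracles \cite{ball}. Forcing motion along successive orthogonal directions is also familiar from convex body chasing \cite{fl}. Here, all the games must in addition have the same NE, and each game must withstand a controller that spends its entire budget on it. The next two subsections address these requirements.

\subsection{Completing a Game to a Common Equilibrium}
The following lemma relocates the zero of a game without altering the game where the players have been.

\begin{lemma}\label{lem:complete}
Let $\kappa\ge16$ and $\beta\in(0,1]$. Let $e$ be a unit vector, and let $w\perp e$ satisfy $1/2\le|w|\le1$. Suppose that $\ip{x^*}{e}=\beta$ and $\ip{x^*}{w}=|w|^2$. Write $\xi:=\ip xe$ and $\eta:=\ip xw/|w|$. In each case below, there is a monotone map $R$ with $R(x^*)=fe-w$ and the stated properties.
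\begin{enumerate}[(a)]
\item If $4/\beta\le f\le\kappa\beta/20$, then $R$ is a gradient, is $\kappa/4$-Lipschitz, and vanishes on a neighborhood of $\{|\xi|\le\beta/4,\ |\eta|\le1/\kappa\}$.
\item If $f=\kappa/4-\beta$, then $R$ is $(\kappa-1)$-Lipschitz and vanishes on a neighborhood of $\{|\xi|\le\beta-16/\kappa,\ |\eta|\le1/\kappa\}$.
\end{enumerate}
\end{lemma}

\pf (a) Let $v:=e-w/f$ and $s:=\ip v{x^*}-\beta/2=\beta/2-|w|^2/f\ge\beta/4$. Define
\[
R(x):=\frac fs\big(\ip vx-\beta/2\big)_+v .
\]
This is the gradient of a convex function, and $R(x^*)=fv=fe-w$. Since $|v|^2\le17/16$, its Lipschitz constant is at most $5f/\beta\le\kappa/4$. On the stated set, $\ip vx\le\beta/4+\beta/(4\kappa)<\beta/2$.

(b) Define $\Psi=(\Psi_1,\Psi_2):\R^2\to\R^2$ by
\[
\Psi_1(s,\eta):=(s+|\eta|)_+,\qquad
\Psi_2(s,\eta):=\begin{cases}\min\{\Psi_1(s,\eta),-s\},&\eta\ge0,\\ -\Psi_1(s,\eta),&\eta\le0.\end{cases}
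\]
This map is continuous and piecewise linear, with Jacobians
\[
0,\qquad\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\begin{pmatrix}1&1\\-1&0\end{pmatrix},\qquad\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
Each has a positive semidefinite symmetric part and norm at most $2$. Thus $\Psi$ is monotone and $2$-Lipschitz. It vanishes when $s+|\eta|\le0$.

Let $\gamma:=f/|w|-1\in[\kappa/8,\kappa/2-1]$ and $s_0:=|w|/\gamma\le8/\kappa$. Set $R:=\gamma(\Psi_1e+\Psi_2w/|w|)$, with $\Psi$ evaluated at $(\xi-\beta+s_0,\eta)$. Since $\Psi(s_0,|w|)=(s_0+|w|,-s_0)$, we obtain $R(x^*)=fe-w$. On the stated set, $\xi-\beta+s_0+|\eta|\le-7/\kappa$. \epf

Part (b) uses a rotational component, which a gradient cannot have. It accounts for the range $\kappa\le N\le\kappa^2$ in Table \ref{tab}.

\subsection{Games that Disclose the Equilibrium Gradually}
\begin{definition}
A \emph{ladder} of height $I$ consists of thresholds $\delta_1\ge\dots\ge\delta_I>0$ and a rule. To any orthonormal vectors $e_1,\dots,e_i$ of a Euclidean space $E$, with $i\le I$, the rule assigns a map $H_i:E\to E$ and a point $p_i\in\operatorname{span}\{e_1,\dots,e_i\}$. With $\xi_l:=\ip x{e_l}$ and $\beta_i:=\ip{p_i}{e_i}$, we require:
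\begin{enumerate}[(L1)]
\item $H_i$ is monotone and $\kappa/2$-Lipschitz, and it is a gradient if $\nu=2$.
\item For $i<I$, we have $H_{i+1}=H_i$ on the set $\{|\xi_i|<2\delta_i,\ |\xi_{i+1}|<2\delta_i\}$.
\item $p_i+H_i(p_i)=-f_ie_i$, where $\beta_i\ge4\delta_i$ and $4/\beta_i\le f_i\le\kappa\beta_i/20$.
\end{enumerate}
We set $\mathcal C_i:=\delta_i^2i^{2r}$ and $\mathcal C_0:=0$.
\end{definition}

The point $p_i$ will be the part of the NE that is disclosed by $e_1,\dots,e_i$, and $\mathcal C_i$ will measure the energy needed to cross $i$ thresholds. In the next lemma, $M$ is the number of games.

\begin{lemma}\label{lem:ladder}
There is a universal constant $\kappa_0\ge32$ with the following property. For every integer $1\le M\le\kappa/\kappa_0$, there are a ladder and a number $\varphi\asymp\Phi_r((1+\kappa/M)^{1/\nu})$ such that:
\begin{enumerate}[(a)]
\item If $r=1$, then $|p_i|^2\le\frac1{2M}$ for all $i$, and $\mathcal C_I\ge\varphi/M$.
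\item If $r\ge2$, then $|p_{i+1}|^2\le\frac1{2M}+\mathcal C_i/\varphi$ for $0\le i<I$, and $\mathcal C_I\ge\varphi/2$.
\end{enumerate}
Moreover, $I$ and $1/\delta_I$ are bounded by a polynomial in $\kappa$.
\end{lemma}

\pf \textsl{Step 1: A family of gradient ladders.} Take $0<b_1\le\dots\le b_I$ with $\sum_lb_l^2\le1$, and $\theta_l\in(0,1]$ with $\theta_lb_l$ nonincreasing. Let $\Pi:=\prod_{l\le I}(1+\theta_l)$, and assume that
\begin{equation}\label{eq:cond}
180\,\Pi\le\kappa\,\theta_lb_l^2\qquad\text{for all }l\le I.
\end{equation}
Define $\lambda_0:=5\Pi$ and $\lambda_l:=(\lambda_{l-1}-b_l^2)/(1+\theta_l)$. By induction, $\lambda_l\ge\lambda_0\prod_{s\le l}(1+\theta_s)^{-1}-\sum_{s\le l}b_s^2$. Hence $4\le\lambda_{l-1}-b_l^2\le\lambda_0$ for $l\le I$. Let $H_i:=\nabla h_i$, where
\[
h_i(x):=-\lambda_0\frac{\xi_1}{b_1}+\sum_{l<i}\frac{\lambda_l}{\theta_l}\Big((1+\theta_l)\frac{\xi_l}{b_l}-\frac{\xi_{l+1}}{b_{l+1}}-\frac{\theta_l}2\Big)_+^2 ,
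\]
and set $p_i:=\sum_{l\le i}b_le_l$ and $\delta_l:=\theta_lb_l/12$.

The function $h_i$ is convex, continuously differentiable and piecewise quadratic. By \eqref{eq:cond}, its Hessian form at a vector $v$ with coordinates $v_l=\ip v{e_l}$ is at most $\frac\kappa{18}\sum_{l<i}(2|v_l|+|v_{l+1}|)^2\le\frac\kappa2|v|^2$. This gives (L1). The term with index $l$ vanishes if $|\xi_l|,|\xi_{l+1}|<\theta_lb_l/6$, which gives (L2).

At $p_i$, the bracket with index $l$ equals $\theta_l/2$. For $l<i$, coordinate $l$ of $p_i+H_i(p_i)$ is therefore $(b_l^2-\lambda_{l-1}+(1+\theta_l)\lambda_l)/b_l=0$. Coordinate $i$ is $-f_i$, where $f_i=(\lambda_{i-1}-b_i^2)/b_i\in[4/b_i,\kappa b_i/36]$. Since $\beta_i=b_i$, (L3) holds.

\step{Step 2: The case $r=1$.} For either class, apply Step 1 with
\[
I=\lfloor\tfrac12\log_2(\kappa/M)\rfloor,\qquad\theta_l=1,\qquad b_l^2=\frac1{2MI}.
\]
Condition \eqref{eq:cond} reads $360\cdot2^II\le\kappa/M$, which holds if $\kappa_0$ is large. Item (a) holds with $\varphi:=I/288$.

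\step{Step 3: The case $r\ge2$, $\nu=2$.} Let $K:=\lfloor\sqrt{\kappa/M}/104\rfloor\ge1$ and $b^2:=1/(8MK)$. For $l\ge1$, set
\[
b_l:=b\,(1+l/K),\qquad\theta_l:=K^{-1}(1+l/K)^{-3/2}.
\]
Let $I$ be the largest index with $\sum_{l\le I}b_l^2\le1$. We have $\sum_l\theta_l\le2$, so $\Pi\le\exp(2)$. Also, $\theta_lb_l^2\ge b^2/K$. Thus \eqref{eq:cond} holds, and Step 1 applies.

Let $\varphi:=K^{2r-3}/5184$. If $i<K$, then $\sum_{l\le i+1}b_l^2\le4Kb^2=1/(2M)$. If $i\ge K$, then $\delta_i^2\ge b^2/(288Ki)$. Since $r\ge2$, this gives $\mathcal C_i\ge b^2i^3K^{2r-5}/288$, and hence
\[
\sum_{l\le i+1}b_l^2\le\frac{18b^2i^3}{K^2}\le\frac{\mathcal C_i}{\varphi}.
\]
This proves the first claim in (b). Taking $i=I$, where the sum exceeds one, proves the second.

\step{Step 4: The case $r\ge2$, $\nu=1$.} Let $K:=\lfloor\kappa/(1600M)\rfloor\ge1$, $I:=2MK$, $b:=I^{-1/2}$ and $\chi:=\kappa/4$. Define
\[
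\delta_l:=\frac{b}{16K}(1+l/K)^{-3/2},\qquad
H_i(x):=\chi\Big(x-\sum_{l<i}(\xi_l-2\delta_l)_+e_{l+1}\Big)-(1+\chi)be_1 .
\]
The sum is a nonexpansive function of $x$, which gives (L1). Property (L2) is immediate.

Let $b_1:=b$ and $b_{l+1}:=\frac\chi{1+\chi}(b_l-2\delta_l)$. Since $\sum_l2\delta_l\le b/4$ and $I\le\chi/4$, we have $b/2\le b_l\le b$ for $l\le I$. Set $\beta_i:=10b_i/11$ and $p_i:=\sum_{l<i}b_le_l+\beta_ie_i$. Then $p_i+H_i(p_i)=-f_ie_i$, with $f_i=(1+\chi)\beta_i/10\le\kappa\beta_i/20$. Moreover, $\beta_i\ge5b/11\ge4\delta_i$. Since $\kappa b^2\ge800$, we also have $f_i\beta_i\ge\kappa\beta_i^2/40\ge4$. Thus (L3) holds.

Finally, $|p_i|^2\le ib^2$. Again let $\varphi:=K^{2r-3}/5184$. If $i<K$, then $(i+1)b^2\le1/(2M)$. If $i\ge K$, then
\[
\mathcal C_i\ge\frac{b^2Ki^{2r-3}}{2048}\ge\frac{b^2iK^{2r-3}}{2048}\ge\varphi\,(i+1)b^2 .
\]
Since $Ib^2=1$, both claims in (b) follow.

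In all three constructions, $I\le1/b_1^2\le\kappa$, and the bound on $1/\delta_I$ can be read from the formulas. \epf

\subsection{A Lower Bound for All Controllers}
\begin{thm}\label{thm:lower}
There is a number $n_0=n_0(r,\kappa)$, polynomial in $\kappa$ for fixed $r$, with the following property. If $n\ge n_0$, then every PT-convergent controller in the sense of Definition \ref{def:controller} satisfies
\[
J(u)\ge c\,\frac{D}{T^r}\sqrt{\Gamma(N)}
\]
for some instance. This remains true if convergence is required only for one suitable signal, which is known in advance, has equally spaced switching times, and visits at most $\min\{N,\kappa^{2/\nu}\}$ modes.
\end{thm}

\pf Assume \eqref{eq:norm}. If $\kappa<\kappa_0$, then $\Gamma(N)\le C$. In that case, the single game $G(x)=x-x^*$ with $|x^*|=1$ suffices, since it forces $1\le\int_0^1|u|\,dt\le J(u)$. Let $\kappa\ge\kappa_0$ from now on.

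\step{Step 1: The signal and the budget.} Let $N_2:=\lfloor\max\{N_0,1/\tau_d\}\rfloor\ge N/4$. We distinguish two cases.
\begin{itemize}
\item \emph{Case A: $\nu=2$ or $N\le\kappa$.} Let $M:=\min\{N_2,\lfloor\kappa/\kappa_0\rfloor\}$, and take the ladder of Lemma \ref{lem:ladder}. Set $U^2:=\varphi M^{2r-1}/4$ and $\epsilon:=\min\{\delta_I,1/\kappa\}$.
\item \emph{Case B: $\nu=1$ and $N>\kappa$.} Let $M:=\min\{N_2,\lfloor\kappa^2/1024\rfloor\}$. Set $U^2:=M^{2r-1}/32$, $\epsilon:=1/\kappa$ and $I:=1$.
\end{itemize}
In both cases, $U^2\asymp\Gamma(N)$. Let $\sigma=j$ on the \emph{window} $W_j:=[(j-1)/M,j/M)$, for $1\le j\le M$. Since $M\le N_0$ or $M\le1/\tau_d$, this signal satisfies \eqref{eq:adt}.

Suppose that a controller converges with $J(u)<U$ for all instances with this signal. If $r\ge2$, switch it off permanently when its energy reaches $U^2$. If $r=1$, do so when its energy in the current window reaches $U^2/M$. This preserves Definition \ref{def:controller} and has no effect on those instances. In every environment, the energies $\mathcal E_j:=\int_{W_j}|u|^2dt$ now satisfy
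\begin{equation}\label{eq:budget}
\sum_j\mathcal E_j\le U^2,\qquad\text{and}\qquad\mathcal E_j\le U^2/M\ \text{ if }r=1.
\end{equation}
In particular, the state extends continuously to $t=1$, and the curve $x$ has length at most $U$. We will construct an instance on which $x(1)\ne x^*$.

\step{Step 2: Fresh directions.} Fix mutually orthogonal subspaces $E_1,\dots,E_{M+1}$ of $\R^n$, each of dimension larger than $1+U/\epsilon+r+I$. This is possible when $n$ exceeds a polynomial in $\kappa$. Let $P_j$ be the orthogonal projection onto $E_j$.

Call the points of the trajectory at arc lengths $0,\epsilon,2\epsilon,\dots$ its \emph{marks}. A unit vector is \emph{fresh} at time $t$ if it is orthogonal to the marks reached by then, to $x(t),\dots,x^{(r-1)}(t)$, and to all vectors chosen earlier. We will choose at most $I$ vectors in each $E_j$, so a fresh vector is always available there. Any unit vector $v$ orthogonal to the marks reached by time $t$ satisfies
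\begin{equation}\label{eq:fresh}
|\ip{x(s)}{v}|\le\epsilon\qquad\text{for all }s\le t.
\end{equation}

\step{Step 3: The environment.} We define $\mathcal G_t$ forward in time. By Definition \ref{def:controller}, a change of the field does not affect the earlier trajectory. At the end of window $j$, we record a vector $\pi_j\in E_j$. Let $y_j:=\pi_1+\dots+\pi_{j-1}$.

In Case A, window $j$ is divided into stages $i=1,2,\dots$. At the start of stage $i$, choose a fresh $e_i\in E_j$ and set
\[
\mathcal G_t(x):=x-y_j+H_i(P_jx).
\]
The stage is completed, and the next one starts, when $|\ip{x(t)}{e_i}|$ reaches $\delta_i$ within $W_j$. This coordinate starts at rest at zero. Hence a completed stage of duration $h_i$ satisfies $\delta_i\le h_i^{r-1}\int|u|\,dt$, with the integral taken over the stage. If $i$ stages are completed, Jensen's inequality gives $\int_{W_j}|u|\,dt\ge\delta_ii^rM^{r-1}$. By the Cauchy--Schwarz inequality,
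\begin{equation}\label{eq:cost}
\mathcal E_j\ge M^{2r-1}\mathcal C_i .
\end{equation}
By \eqref{eq:budget} and Lemma \ref{lem:ladder}, stage $I$ is never completed. So the window ends during some stage $i_j\le I$, and we record $\pi_j:=p_{i_j}$. Lemma \ref{lem:ladder} and \eqref{eq:cost}, with $i=i_j-1$, give
\[
\sum_j|\pi_j|^2\le\frac12+\frac{U^2}{\varphi M^{2r-1}}=\frac34 .
\]

In Case B, choose one fresh vector $e\in E_j$ at the start of window $j$, and set $\mathcal G_t(x):=x-y_j-(\kappa/4)e$ throughout the window. Let $s_j:=\sup_{t\in W_j}|\ip{x(t)}e|$, and record $\pi_j:=(s_j+16/\kappa)e$. As above, $\mathcal E_j\ge M^{2r-1}s_j^2$. Hence
\[
\sum_j|\pi_j|^2\le2U^2M^{1-2r}+\frac{512M}{\kappa^2}\le\frac34 .
\]

\step{Step 4: Completion to an instance.} Choose $e_*\in E_{M+1}$ fresh at time $1$, and define
\[
x^*:=\pi_1+\dots+\pi_M+\tfrac12e_*,\qquad w_j:=x^*-y_j-\pi_j .
\]
Then $|x^*|\le1$, $1/2\le|w_j|\le1$, and $\ip{x^*}{w_j}=|w_j|^2$. The vector $w_j$ is a combination of vectors chosen after window $j$. By \eqref{eq:fresh}, $|\ip{x(t)}{w_j}|\le|w_j|/\kappa$ on $W_j$.

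In Case A, apply Lemma \ref{lem:complete}(a) to $(e_{i_j},w_j,\beta_{i_j},f_{i_j})$, which is permitted by (L3). Call the resulting map $R_j$, and set
\[
G_j(x):=x-y_j+H_{i_j}(P_jx)+R_j(x).
\]
By (L1), $G_j\in\mathcal M_\nu(1,\kappa)$. Since $P_jx^*=\pi_j$, property (L3) gives
\[
G_j(x^*)=w_j+\pi_j+H_{i_j}(\pi_j)+f_{i_j}e_{i_j}-w_j=0 .
\]
Let $t$ belong to stage $i$ of window $j$. Then $|\ip{x(t)}{e_i}|\le\delta_i$, and \eqref{eq:fresh} gives $|\ip{x(t)}{e_l}|\le\epsilon\le\delta_I$ for $i<l\le i_j$. By (L2), $H_{i_j}=H_i$ near $P_jx(t)$. Since $\delta_{i_j}\le\beta_{i_j}/4$, we also have $R_j=0$ near $x(t)$. Thus $G_j=\mathcal G_t$ near $x(t)$.

In Case B, apply Lemma \ref{lem:complete}(b) to $e$, $w_j$ and $\beta=s_j+16/\kappa$, and set $G_j(x):=x-y_j-(\kappa/4)e+R_j(x)$. Again $G_j\in\mathcal M_1(1,\kappa)$, $G_j(x^*)=0$, and $G_j=\mathcal G_t$ near $x(t)$ for all $t\in W_j$.

In both cases, $(\{G_j\},\sigma)$ is an instance. By Definition \ref{def:controller}, it produces the trajectory of Step 3. But $\ip{x(1)}{e_*}=0$, while $\ip{x^*}{e_*}=1/2$. This contradicts convergence. \epf

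\section{APPLICATIONS TO PT-DECISION MAKING}\label{sec:app}
Throughout this section, $n\ge n_0$, controllers are those of Definition \ref{def:controller}, and every cost is the worst case over all instances.

\subsection{The Shortest Deadline Under a Speed Limit}
\begin{cor}
Let $r=1$ and $N_0=1$, and impose $|u|\le U$. Suppose that $\vartheta:=D/(U\tau_d)\ge1$. The infimum $T^*$ of the times $T$ for which a PT-convergent controller exists satisfies
\[
T^*\asymp\frac DU\,\min\big\{\kappa^{1/\nu},\ \vartheta\ln(2+\kappa/\vartheta^2)\big\}.
\]
\end{cor}

\pf Let $X:=UT/D$, so that $N=1+X\vartheta$. For $r=1$, we have $\Gamma(N)\asymp\min\{\kappa^{2/\nu},N\ln(2+\kappa/N)\}$. If $X$ is a large constant times the stated minimum, then $X^2\ge C\Gamma(N)$, and Theorem \ref{thm:upper} applies.

Conversely, Theorem \ref{thm:lower} requires $X^2\ge c\Gamma(N)$. Let $Y:=X/\vartheta$ and $A:=\kappa/\vartheta^2$. Since $s\mapsto s\ln(2+\kappa/s)$ is increasing, either $X\ge c\kappa^{1/\nu}$ or $Y\ge c\ln(2+A/Y)$. In the second case, $\ln(2+A)\le\ln(2+A/Y)+\ln(1+Y)\le CY$. \epf

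For $1\le\vartheta\le\kappa^{1/\nu}$, the deadline is thus $D^2/(U^2\tau_d)$ up to a logarithmic factor. This is the time that a random walk with steps of length $U\tau_d$ and duration $\tau_d$ needs to cover the distance $D$.

\subsection{An Energy Plateau for Players with Inertia}
The minimal energy is of order $D^2T^{1-2r}\Gamma(N)$ when $r\ge2$. Substituting $N\asymp T/\tau_d$ in \eqref{eq:Gamma} gives the next result.

\begin{cor}
Let $r\ge2$, $\nu=1$, $N_0=1$ and $\tau_d\le T\le\kappa^2\tau_d$. The minimal energy of a PT-convergent controller has order
\[
\frac{D^2}{\tau_d^{2r-1}}\Big(1+\frac{\kappa\tau_d}{T}\Big)^{2r-3}.
\]
\end{cor}

In particular, the order of the energy does not depend on $T$ in the range $\kappa\tau_d\le T\le\kappa^2\tau_d$. Throughout this range, the players pay as much as if they had to cover the whole distance within one dwell-time.

\subsection{Path Length and Time Dilation}
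The length $\int_0^T|\dot x|\,dt$ is invariant under the time dilations used in \cite{oep}. It therefore compares algorithms independently of their gains.

\begin{prop}\label{prop:length}
Let $r=1$. The minimal path length of a PT-convergent controller has order
\[
D\sqrt{\Gamma(N_0)}\asymp D\min\Big\{\kappa^{1/\nu},\sqrt{N_0\ln(2+\kappa/N_0)}\Big\},
\]
for all $T$ and $\tau_d$.
\end{prop}

\pf Let $T':=\min\{T/2,\tau_d\}$. The interval $[0,T']$ contains at most $N_0+2^k$ switches. Apply Theorem \ref{thm:upper} with horizon $T'$ and chatter bound $N_0+2^k$, and stop afterwards. The length is at most $T'J(u)\le CD\sqrt{\Gamma(N_0)}$.

For the lower bound, we repeat the proof of Theorem \ref{thm:lower} with $N_0$ in place of $N$ and with $N_2:=\lfloor N_0\rfloor$. There are two changes. First, the controller is switched off when its path length reaches $U$. Second, the windows are closed adaptively. In Case A, a window is closed when stage $I$ is completed, and we record $p_I$. In Case B, it is closed when $|\ip xe|$ reaches $(8M)^{-1/2}$.

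Closing a window takes a length of at least $2U/M$. Hence at most $M$ windows are opened, and the last one lasts until $t=1$. The signal has fewer than $N_0$ switches, so it satisfies \eqref{eq:adt}. The bound $\sum_j|\pi_j|^2\le3/4$ follows from Lemma \ref{lem:ladder}(a) in Case A, and from $s_j^2\le1/(8M)$ in Case B. Step 4 is unchanged. \epf

\begin{example}
Consider the planar game $G(x)=A(x-x^*)$ with $|x^*|=D$, where $A=\left(\begin{smallmatrix}m&-\omega\\ \omega&m\end{smallmatrix}\right)$ and $\omega=\sqrt{L^2-m^2}$. Along $\dot x=-\mu(t)G(x)$ with $\mu\ge0$, we have $|\dot x|=-\kappa\frac{d}{dt}|x-x^*|$. Thus every convergent pseudo-gradient flow has length $\kappa D$, whatever its gain. For bounded $N_0$, Proposition \ref{prop:length} reduces this to order $D\sqrt{\ln(2+\kappa)}$. For $\nu=1$ and $N_0\ge\kappa^2$, no controller improves on the order $\kappa D$ in the worst case.
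\end{example}

\section{CONCLUSIONS}\label{sec:concl}
We determined the order of the effort that deterministic controllers need to reach, in prescribed time, the common NE of large switching strongly monotone games. Acceleration with resets lowers this effort until the number of switches reaches order $\kappa^2$, or order $\kappa$ for potential games. Knowing the switching times in advance changes the minimax effort by at most a constant factor.

Several questions remain. For $r\ge2$, Theorem \ref{thm:lower} also bounds the peak input from below, but we have not proved a matching upper bound in that norm. The lower bound does not cover randomized controllers, a fixed number of modes, or a fixed number of players. Finally, the acceptance test in Theorem \ref{thm:upper} is centralized and exact, so distributed or noisy measurements would require a different test.

\section{APPENDIX}
We prove Lemma \ref{lem:iter}. Translate so that $x_0=0$, and let $d:=|z^*|$. Both iterations use the samples $g_i:=F(x_i)$ and an auxiliary sequence $z_i$ with $z_0=0$. Write
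\[
v_i:=z_i-z_{i-1},\qquad s_i:=v_{i+1}-v_i,\qquad
Q:=K^2|v_K|^2+\sum_{i=1}^{K-1}i^2|s_i|^2+\sum_{i=1}^Ki|v_i|^2 .
\]
Since $\sqrt{\mathcal R}$ is a seminorm on sequences,
\begin{equation}\label{eq:RQ}
\mathcal R(x_0,\dots,x_K)\le CQ+C\sum_{i=1}^Ki^2|x_i-z_i|^2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:iter} for $\nu=1$}
Scale $F$ so that it is $\alpha$-Lipschitz and $\alpha/\kappa'$-strongly monotone, with $\alpha:=1/100$. For $i\ge1$, let
\[
x_i:=\frac{i}{i+2}(z_{i-1}-g_{i-1}),\qquad z_i:=\frac{i}{i+2}(z_{i-1}-g_i).
\]
Set $w_i:=g_i-g_{i-1}$, $\varepsilon_i:=g_i-F(z_i)$, $W:=\sum_{i=1}^Ki^2|w_i|^2$ and $Z:=\max_{i\le K}|z_i|$. Then $|x_i-z_i|\le|w_i|$ and $|\varepsilon_i|\le\alpha|w_i|$. We derive three inequalities between $W$, $Q$ and $Z$.

First, $g_i=-v_i-2z_i/i$ for $i\ge1$. With $\omega_i:=i(i+1)$, it follows that
\begin{equation}\label{eq:w}
w_{i+1}=-s_i-\frac{2v_{i+1}}{i+1}+\frac{2z_i}{\omega_i}.
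\end{equation}
Also, $|w_1|\le\alpha|g_0|\le d$. Minkowski's inequality gives
\begin{equation}\label{eq:A1}
\sqrt W\le d+4\sqrt Q+3Z .
\end{equation}

Second, take the inner product of \eqref{eq:w} with $\omega_iv_{i+1}$:
\[
\omega_i\ip{w_{i+1}}{v_{i+1}}=-\frac{\omega_i}2\big(|v_{i+1}|^2-|v_i|^2+|s_i|^2\big)-(2i+1)|v_{i+1}|^2+|z_{i+1}|^2-|z_i|^2 .
\]
Let $S$ be the sum of the left-hand sides over $1\le i<K$. Using $z_1=v_1$, we obtain
\[
\frac{\omega_K}2|v_K|^2+\frac12\sum_{i=1}^{K-1}\omega_i|s_i|^2+\sum_{i=1}^K(i-1)|v_i|^2=|z_K|^2-S .
\]
Hence $Q\le3Z^2-2S$. By monotonicity of $F$ and summation by parts,
\begin{align*}
S\ge\sum_{i=1}^{K-1}\omega_i\ip{\varepsilon_{i+1}-\varepsilon_i}{v_{i+1}}
&=\omega_{K-1}\ip{\varepsilon_K}{v_K}-\sum_{i=1}^{K-1}\ip{\varepsilon_i}{\omega_is_i+2iv_i}\\
&\ge-5\alpha\sqrt{WQ}.
\end{align*}
Therefore,
\begin{equation}\label{eq:A2}
\sqrt Q\le2Z+10\alpha\sqrt W .
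\end{equation}

Third, $(i+2)(z_i-z^*)=i(z_{i-1}-z^*)-2z^*-iF(z_i)-i\varepsilon_i$. Taking the inner product with $z_i-z^*$ and using monotonicity gives
\[
(i+2)|z_i-z^*|\le i|z_{i-1}-z^*|+2d+\alpha\sqrt W .
\]
By induction, $|z_i-z^*|\le d+\alpha\sqrt W$ for $i\le K$. Thus
\begin{equation}\label{eq:A3}
Z\le2d+\alpha\sqrt W .
\end{equation}

Inequalities \eqref{eq:A1}--\eqref{eq:A3} imply $\sqrt W\le23d+51\alpha\sqrt W$. Hence $W$, $Q$ and $Z^2$ are at most $Cd^2$, and \eqref{eq:RQ} gives the first claim. Finally, $|g_K|\le|v_K|+2Z/K\le Cd/K$, so $|x_K-z^*|\le\kappa'|g_K|/\alpha\le C\kappa'd/K$. \epf

\subsection{Proof of Lemma \ref{lem:iter} for $\nu=2$}
Scale $F=\nabla\phi$ so that it is $1/2$-Lipschitz, and normalize $\phi(z^*)=0$. Let $x_1:=0$ and, for $i\ge1$,
\[
z_i:=x_i-g_i,\qquad x_{i+1}:=z_i+\frac{i-1}{i+3}\,v_i .
\]
Write $\phi_i:=\phi(z_i)$. Smoothness and convexity give, for every point $p$,
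\begin{equation}\label{eq:descent}
\phi_{i+1}+\tfrac12|z_{i+1}-p|^2+\tfrac14|g_{i+1}|^2\le\phi(p)+\tfrac12|x_{i+1}-p|^2 .
\end{equation}
Let $t_i:=(i+2)/3$, $\zeta_0:=0$ and $\zeta_i:=z_{i-1}+t_iv_i$. Take $p=(1-t_{i+1}^{-1})z_i+t_{i+1}^{-1}z^*$ in \eqref{eq:descent}, and multiply by $t_{i+1}^2$:
\[
t_{i+1}^2\big(\phi_{i+1}+\tfrac14|g_{i+1}|^2\big)+\tfrac12|\zeta_{i+1}-z^*|^2\le\Big(t_i^2-\frac{i+4}9\Big)\phi_i+\tfrac12|\zeta_i-z^*|^2 .
\]
The coefficient of $\phi_0$ is zero. Summing over $0\le i<K$ yields
\begin{equation}\label{eq:B1}
K^2\phi_K+\sum_{i=1}^{K}i\phi_i+\sum_{i=1}^Ki^2|g_i|^2\le Cd^2 .
\end{equation}
Next, take $p=z_i$ in \eqref{eq:descent}. The quantity $V_i:=(i+2)^2(\phi_i+\frac12|v_i|^2)$ satisfies $V_1\le Cd^2$ and, for $i\ge1$,
\[
V_{i+1}\le V_i+(2i+5)\phi_i-\tfrac12(6i+3)|v_i|^2 .
\]
With \eqref{eq:B1}, this gives $K^2|v_K|^2+\sum_{i\le K}i|v_i|^2\le Cd^2$. Since $s_i=-4v_i/(i+3)-g_{i+1}$, we obtain $Q\le Cd^2$. As $x_i-z_i=g_i$, the first claim follows from \eqref{eq:RQ} and \eqref{eq:B1}. Finally, $\phi$ is $1/(2\kappa')$-strongly convex, so
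\[
|x_K-z^*|\le|g_K|+2\sqrt{\kappa'\phi_K}\le C\sqrt{\kappa'}\,d/K .
\]
This proves the second claim. \epf

\end{document}
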